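# A Short Proof of the Invariance Principles for von Mises Statistics of Order Two

Claude

*Autonomous unpublished manuscript*

**Summary.** We give an elementary proof of the theorems of Dehling, Denker and Philipp on the approximation of second order von Mises statistics of independent identically distributed observations by double integrals of a Kiefer process. One coupling yields the approximation in probability and the almost sure approximation for all kernels that are square integrable on the plane and on the diagonal. Under their moment and approximation hypotheses it also yields a polynomial error term with an improved exponent. No strong approximation theorem and no limit theorem for $U$-statistics is assumed.

## 1. Introduction

Consider independent random variables $X_1,X_2,\dots$, each with distribution function $F$, and their empirical process $R(s,n)=\sum_{j\le n}(1\{X_j\le s\}-F(s))$. A *kernel* is a Borel function $h:\mathbb R^2\to\mathbb R$. Put

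$$\|h\|_p=\Big(\iint|h(x,y)|^p\,dF(x)\,dF(y)\Big)^{1/p}+\Big(\int|h(x,x)|^p\,dF(x)\Big)^{1/p}.$$

The von Mises statistic of a kernel with $\|h\|_2<\infty$ is

$$V_n(h)=\iint h(x,y)\,R(dx,n)\,R(dy,n).\tag{1.1}$$

A standard Kiefer process is a continuous centered Gaussian process $K$ on $[0,1]\times[0,\infty)$ with covariance $(t\wedge t')(s\wedge s'-ss')$. Write $h^*(x,y)=h(F^{-1}(x),F^{-1}(y))$ for $0<x,y<1$. The Gaussian counterpart of (1.1) is

$$W_n(h^*)=\iint h^*(x,y)\,K(dx,n)\,K(dy,n).\tag{1.2}$$

The construction of this integral [9, 10] is recalled in Sect. 2.

Each of the next four theorems contains the theorem with the same number in Dehling, Denker and Philipp [6].

**Theorem 1.** *For every $F$ there is a probability space carrying independent variables $X_j$ with distribution function $F$ and a standard Kiefer process $K$ such that, for every kernel with $\|h\|_2<\infty$,*

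$$n^{-1}E\max_{m\le n}|V_m(h)-W_m(h^*)|\to0.\tag{1.3}$$

**Theorem 2.** *In Theorem 1 it can also be arranged that, for every kernel with $\|h\|_2<\infty$,*

$$V_n(h)-W_n(h^*)=o(n\log\log n)\quad\text{a.s.}\tag{1.4}$$

**Theorem 3.** *Let $K$ be a standard Kiefer process and let $\|h\|_2<\infty$ for the uniform distribution on $(0,1)$. Then almost surely*

$$\limsup_{n\to\infty}\frac{|W_n(h)|}{2n\log\log n}=C(h):=\sup_f\Big|\int_0^1\!\!\int_0^1h(x,y)f(x)f(y)\,dx\,dy\Big|,$$

*where $f$ ranges over the functions with $\int_0^1f=0$ and $\int_0^1f^2\le1$.*

**Theorem 4.** *For each $r\ge1$ let $\alpha(r)$ be a partition of $\mathbb R$ into at most $2^r$ Borel sets. The construction in Theorems 1 and 2 can be chosen, depending only on $F$ and these partitions, so that the following also holds. Suppose that for some $\delta,\gamma>0$*

$$\|h\|_{2+\delta}<\infty\quad\text{and}\quad\|h-h_r\|_2=O(2^{-r\gamma}),\tag{1.5}$$

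*where $h_r$ is constant on each $A\times B$ with $A,B\in\alpha(r)$. Then*

$$V_n(h)-W_n(h^*)=o(n^{1-\lambda})\quad\text{a.s. for every }\lambda<\theta:=\Big(28+\frac{56}{\delta}+\frac{84}{\gamma}\Big)^{-1}.\tag{1.6}$$

In [6] the convergence in Theorem 1 is in probability, and Theorem 2 requires $\|h\log|h|\,\|_2<\infty$. Theorem 4 is proved there for refining partitions, with the exponent $\lambda_0$ given by

$$\frac1{\lambda_0}=\frac{2+\delta}{\delta}\Big(80+\frac{144}{\delta}+\frac{384}{\gamma}\Big).$$

Clearly $\lambda_0<\theta$.

Theorems 2 and 3 together give the law of the iterated logarithm for $V_n(h)$, with constant $C(h^*)$, whenever $\|h\|_2<\infty$. For $U_n(h)=\sum_{i\ne j\le n}h(X_i,X_j)$ we obtain the following.

**Corollary.** *Suppose that $\iint h^2\,dF\,dF<\infty$ and that $\int h(x,y)\,dF(y)=\int h(y,x)\,dF(y)=0$ for all $x$. For the construction given below, (1.3) and (1.4) hold with $U$ in place of $V$ and with $h^*(x,y)1\{x\ne y\}$ in place of $h^*$.*

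The proofs in [6] use Yurinskii's theorem [17] in growing dimension, moment inequalities for random fields, the law of the iterated logarithm in Hilbert space, and several truncations of martingales. Kernels of higher order are treated in [7]. Dehling [5] and Arcones and Giné [1] proved the law of the iterated logarithm for degenerate $U$-statistics under a second moment, and necessary and sufficient conditions are given in [11]. The logarithmic moment condition still appears in recent work [3, Theorem 4]. We do not regard its removal as new, because Theorem 2 can be assembled from [5] or [1], the Gaussian estimates of [6], and a strong approximation theorem such as that of Komlós, Major and Tusnády [12]. That is the shortest earlier route known to us, and it leaves all the work to the theorems quoted.

Here these inputs are replaced by two inequalities, both proved in full.

The main simplification is in the coupling, Proposition 4.3. We list all the sets that will ever be needed, give the $j$-th set the weight $1/j$, and add independent Gaussian noise to every coordinate. The empirical and Gaussian vectors are then close in total variation, although they have infinitely many coordinates. They can therefore be made *equal* with high probability. This needs no Prohorov distance, no Strassen–Dudley theorem and no quantile inequality. Since all sets are coupled from the start, the partition does not change with time and no initial part of the sample has to be discarded.

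Lindeberg's method with Gaussian smoothing is familiar from proofs of Yurinskii's coupling ([14, Chap. 10], [4]). Total variation bounds after smoothing are also known; see [15, Sect. 2.4]. Independent blocks and step kernels are used in [6], and the gluing of laws is as in [2].

The other inequality, Proposition 3.1, is a maximal form of the bounded law of the iterated logarithm. Its plan is that of Arcones and Giné [1] (see also [8, Chap. 4]): randomize, apply an exponential bound conditionally, and average the squared kernel. We use Gaussian multipliers, a standard device [13, Chap. 4], so that Jensen's inequality and the diagonalization of a matrix take the place of decoupling and hypercontractivity. The eigenvalue computation is a finite-dimensional version of the one in [6, Theorem 5]. The argument treats $V_n$ and $W_n$ at once.

We take for granted only textbook facts, chiefly Doob's inequalities for martingales and reversed martingales, regular conditional distributions, and maximal coupling. Theorem 3 also uses the law of the iterated logarithm for Gaussian vectors in $\mathbb R^d$, but the other theorems do not depend on Theorem 3.

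Section 2 collects second moment bounds. The maximal inequality and Theorem 3 are proved in Sect. 3, the coupling and Theorem 4 in Sect. 4, and the remaining statements in Sect. 5.

## 2. Preliminaries

We write $|Y|_p=(E|Y|^p)^{1/p}$. Constants implied by $\ll$ are absolute unless stated otherwise.

It suffices to treat the uniform distribution. Indeed, let $u_j$ be independent and uniform on $(0,1)$, and put $X_j=F^{-1}(u_j)$. Then $V_n(h)$ is the von Mises statistic of $h^*$ based on the $u_j$. The map $h\mapsto h^*$ preserves the norms, and the partitions $\alpha(r)$ pull back to Borel partitions of $(0,1)$. From now on $F$ is Lebesgue measure on $(0,1)$ and $h^*=h$.

For a Borel set $A$ let $R(A,n)=\sum_{j\le n}(1_A(X_j)-F(A))$, and let $K(A,n)$ be the Wiener integral $\int1_A(s)K(ds,n)$. Both families are almost surely additive in $A$. Both have independent identically distributed increments in $n$. These increments are centered, have covariance $F(A\cap B)-F(A)F(B)$, and have fourth moments at most $3$. Expanding the fourth power of the sum and using Doob's inequality gives

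$$\Big|\max_{m\le n}|R(A,m)|\Big|_4+\Big|\max_{m\le n}|K(A,m)|\Big|_4\ll n^{1/2}.\tag{2.1}$$

A *step kernel* has the form $g=\sum_{i,j\le d}c_{ij}1_{B_i\times B_j}$, where the *cells* $B_1,\dots,B_d$ form a Borel partition of $(0,1)$. For such a kernel

$$V_n(g)=\sum c_{ij}R(B_i,n)R(B_j,n),\qquad W_n(g)=\sum c_{ij}K(B_i,n)K(B_j,n).\tag{2.2}$$

We may take $c$ symmetric, since symmetrizing changes neither sum and does not increase $\|g\|_2$.

Let $Q_n$ stand for either $V_n$ or $W_n$. Let $\xi_n\in\mathbb R^d$ be the $n$-th increment of $(R(B_i,\cdot))_{i\le d}$ or of $(K(B_i,\cdot))_{i\le d}$ accordingly. With $b(u,v)=\sum c_{ij}u_iv_j$ we have

$$Q_n(g)=T_n+\sum_{i\le n}b(\xi_i,\xi_i),\qquad T_n=\sum_{i\ne j\le n}b(\xi_i,\xi_j).\tag{2.3}$$

**Lemma 2.1.** *In both cases $|b(\xi_1,\xi_2)|_2\le\|g\|_2$ and $|b(\xi_1,\xi_1)|_2\le3\|g\|_2$.*

*Proof.* For $a\in\mathbb R^d$ we have $E\langle a,\xi_1\rangle^2\le\sum a_i^2F(B_i)$. Applying this to each argument in turn gives

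$$Eb(\xi_1,\xi_2)^2\le\sum c_{ij}^2F(B_i)F(B_j)=\iint g^2.$$

In the empirical case the second bound follows from

$$b(\xi_1,\xi_1)=g(X_1,X_1)-2\int g(X_1,y)\,dy+\iint g.$$

In the Gaussian case let $\Sigma$ be the covariance matrix of $\xi_1$. Then $b(\xi_1,\xi_1)$ has mean $\operatorname{tr}(c\Sigma)=\int g(x,x)\,dx-\iint g$ and variance $2\operatorname{tr}(c\Sigma c\Sigma)=2Eb(\xi_1,\xi_2)^2$. Its second moment is thus at most $3\|g\|_2^2$. □

The averages $n^{-1}\sum_{i\le n}b(\xi_i,\xi_i)$ form a reversed martingale, so Doob's inequality gives

$$\Big|\sup_n n^{-1}|Q_n(g)-T_n|\Big|_2\le6\|g\|_2.\tag{2.4}$$

Also, $T_n$ is a martingale with $ET_n^2=2n(n-1)Eb(\xi_1,\xi_2)^2$. Hence

$$\Big|\max_{m\le n}|Q_m(g)|\Big|_2\le9n\|g\|_2.\tag{2.5}$$

The norm $\|\cdot\|_2$ is equivalent to the $L^2$ norm of a finite Borel measure on the square, namely $F\times F$ plus the image of $F$ on the diagonal. So the *dyadic* step kernels, whose cells are the dyadic intervals of some fixed length, are dense.

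The integral $W_n(h)$ is the $L^2$ limit of $W_n(g)$ as step kernels $g$ tend to $h$; the limit exists by (2.5). Likewise $V_n(g)\to V_n(h)$ in $L^2$, because expanding (1.1) shows that $|V_n(h-g)|_2\le4n^2\|h-g\|_2$. Consequently (2.5) holds for every kernel of finite norm.

## 3. Proof of Theorem 3

Put $\ell_n=\log\log(n\vee16)$, so that $\ell_n\ge1$.

**Proposition 3.1.** *If $\|h\|_2<\infty$ then, for $Q=V$ and for $Q=W$,*

$$E\sup_n\frac{|Q_n(h)|}{n\ell_n}\ll\|h\|_2.$$

We begin with quadratic forms in independent standard normal variables $N_1,N_2,\dots$.

**Lemma 3.2.** *Let $(a_{ij})_{i,j\ge1}$ be a symmetric array of real numbers with $a_{ii}=0$ and $\sum_{i,j\le n}a_{ij}^2\le M^2n^2$ for all $n$, where $M\ge0$. Put $G_n=\sum_{i,j\le n}a_{ij}N_iN_j$. Then $E\sup_n|G_n|/(n\ell_n)\ll M$.*

*Proof.* By scaling take $M=1$. The eigenvalues $\mu_i$ of $(a_{ij}/(4n))_{i,j\le n}$ satisfy $\sum\mu_i=0$ and $\sum\mu_i^2\le1/16$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, diagonalization gives

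$$E\exp\Big(\pm\frac{G_n}{4n}\Big)=\prod_i(1\mp2\mu_i)^{-1/2}\le\exp\Big(2\sum_i\mu_i^2\Big)\le e^{1/8}.$$

Let $Y_k=2^{-k-2}\max_{n\le2^k}|G_n|$. As $G_n$ is a martingale, Doob's inequality yields $P(Y_k>x)\le3e^{-x}$. Therefore $Y=\sum_{k\ge1}(Y_k-2\log k)^+$ satisfies $EY\le\sum3k^{-2}<5$. Finally, $G_1=0$, and for $2^{k-1}<n\le2^k$ with $k\ge1$,

$$|G_n|\le8n(2\log k+Y)\ll n\ell_n(1+Y).\qquad\square$$

*Proof of Proposition 3.1.* It suffices to treat a step kernel $g$. The bound then passes to $h$, first for the maximum over finitely many $n$ by $L^2$ convergence, and then for the supremum by monotone convergence. By (2.4) we need only bound $T_n$.

Let $(\xi_i')$ be a copy of $(\xi_i)$, with $(\xi_i)$, $(\xi_i')$ and $(N_i)$ independent, and put $\zeta_i=\xi_i-\xi_i'$. Since $b$ is bilinear and $E|N_i|=(2/\pi)^{1/2}$,

$$T_n=\frac\pi2E\Big(\sum_{i\ne j\le n}b(|N_i|\zeta_i,|N_j|\zeta_j)\Bigm|\xi_1,\xi_2,\dots\Big).$$

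The $\zeta_i$ are symmetric, so the sequences $(|N_i|\zeta_i)$ and $(N_i\zeta_i)$ have the same law. Define $G_n$ with $a_{ij}=b(\zeta_i,\zeta_j)$ for $i\ne j$ and $a_{ii}=0$. Jensen's inequality, followed by Lemma 3.2 conditionally on $(\zeta_i)$, gives

$$E\sup_n\frac{|T_n|}{n\ell_n}\le\frac\pi2E\sup_n\frac{|G_n|}{n\ell_n}\ll EM,\qquad M^2=\sup_{n\ge2}\frac1{n(n-1)}\sum_{i\ne j\le n}a_{ij}^2.$$

The $n$-th average in $M^2$ is the conditional expectation of $a_{12}^2$ given the events of the sequence $(\zeta_i)$ that are invariant under permutations of its first $n$ terms. These $\sigma$-fields decrease, and $Ea_{12}^2=4Eb(\xi_1,\xi_2)^2\le4\|g\|_2^2$. By Doob's inequality for reversed martingales,

$$EM=\int_0^\infty P(M>x)\,dx\le\int_0^\infty\min\big(1,4\|g\|_2^2x^{-2}\big)\,dx=4\|g\|_2.\qquad\square$$

*Proof of Theorem 3.* We use the following classical result [16]. If $S_n$ are the partial sums of independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$, then almost surely $(2n\log\log n)^{-1/2}S_n$ is bounded and its set of limit points is the image of the unit ball under $\Sigma^{1/2}$.

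For $S_n=(K(B_i,n))_{i\le d}$ we have $\Sigma=JJ^*$, where $J$ maps a mean zero function $f\in L^2(0,1)$ to $(\int_{B_i}f)_{i\le d}$. The limit set is therefore $\{Jf:\int f=0,\ \int f^2\le1\}$.

Let $\Lambda(h)$ denote the upper limit in Theorem 3. By (2.2), $\Lambda(g)=C(g)$ almost surely for every step kernel $g$. Hence, by Proposition 3.1 and the Cauchy–Schwarz inequality,

$$E|\Lambda(h)-C(h)|\le E\Lambda(h-g)+C(h-g)\ll\|h-g\|_2.$$

Now let $g$ tend to $h$. □

## 4. Proof of Theorem 4

We first couple a single block of observations and then place independent blocks end to end.

**Lemma 4.1.** *Let $S$ and $S'$ be sums of $m$ independent copies of $\xi$ and $\eta$ respectively, where $\xi$ and $\eta$ are centered random vectors in $\mathbb R^d$ with the same covariance and finite third moments. Let $Z$ be a standard normal vector independent of the summands. For every $\sigma>0$ and every Borel set $\Gamma$,*

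$$|P(S+\sigma Z\in\Gamma)-P(S'+\sigma Z\in\Gamma)|\le m\sigma^{-3}(E|\xi|^3+E|\eta|^3),$$

*where $|\cdot|$ is the Euclidean norm.*

*Proof.* Put $\varphi(x)=P(x+\sigma Z\in\Gamma)$. Differentiating the normal density shows that the third derivative of $\varphi$ along a unit vector $e$ is

$$\sigma^{-3}E\big(1_\Gamma(x+\sigma Z)(N^3-3N)\big),\qquad N=\langle e,Z\rangle.$$

Its absolute value is at most $\sqrt6\,\sigma^{-3}$. So $\varphi(x+v)$ differs from its second order Taylor polynomial at $x$ by at most $\sigma^{-3}|v|^3$. As the first two moments of $\xi$ and $\eta$ agree,

$$|E\varphi(x+\xi)-E\varphi(x+\eta)|\le\sigma^{-3}(E|\xi|^3+E|\eta|^3)\quad\text{for all }x.$$

Take all $2m$ summands independent and replace them one at a time. □

Now fix an arbitrary sequence $A_1,A_2,\dots$ of Borel subsets of $(0,1)$.

**Lemma 4.2.** *For each $m\ge1$, independent uniform variables $X_1,\dots,X_m$ and a standard Kiefer process $K$ can be defined on one space so that*

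$$|R(A_j,m)-K(A_j,m)|_2\ll j\,m^{3/7}\quad\text{for all }j\ge1.$$

*Proof.* Consider the random elements

$$S=(R(A_j,m)/j)_{j\ge1},\qquad S'=(K(A_j,m)/j)_{j\ge1}$$

of $\mathbb R^{\mathbb N}$. Each is a sum of $m$ independent identically distributed centered vectors, and the covariances agree. By Minkowski's inequality, the $\ell^2$ norm of a summand has fourth moment at most $3(\sum j^{-2})^2$.

Let $Z$ and $Z'$ be sequences of independent standard normal variables, independent of the sample and of $K$ respectively. Put $\sigma=m^{3/7}$. By Lemma 4.1,

$$|P(S+\sigma Z\in\Gamma)-P(S'+\sigma Z'\in\Gamma)|\ll m\sigma^{-3}=m^{-2/7}\tag{4.1}$$

for every Borel set $\Gamma$ depending on finitely many coordinates. The constant does not depend on their number. By the monotone class theorem, (4.1) holds for all Borel sets $\Gamma\subset\mathbb R^{\mathbb N}$.

Recall maximal coupling: if two laws on a Polish space differ by at most $\varepsilon$ on every Borel set, they are the laws of variables $Y,Y'$ with $P(Y\ne Y')\le\varepsilon$. Choose such a pair for the two laws in (4.1). Given $(Y,Y')$, draw $(X_1,\dots,X_m,Z)$ from its conditional law given $S+\sigma Z=Y$, and draw $(K,Z')$ from its conditional law given $S'+\sigma Z'=Y'$. This is possible because all the spaces, including the space of continuous paths of $K$, are Polish, and $S'$ is almost surely a Borel function of the path.

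Both collections keep their laws, and $S+\sigma Z=S'+\sigma Z'$ outside an event $H$ with $P(H)\ll m^{-2/7}$. By Hölder's inequality and (2.1),

$$|S_j-S_j'|_2\le\sigma|Z_j-Z_j'|_2+|S_j-S_j'|_4\,P(H)^{1/4}\ll m^{3/7}+m^{1/2-1/14}=2m^{3/7}.\qquad\square$$

**Proposition 4.3.** *An infinite sequence of independent uniform variables and a standard Kiefer process can be defined on one space so that*

$$\Big|\max_{m\le n}|R(A_j,m)-K(A_j,m)|\Big|_2\ll j\,n^{13/28}\quad\text{for all }j,n\ge1.$$

*Proof.* For $k=1,2,\dots$ take the coupling of Lemma 4.2 with $m=k$, independently for different $k$, and call its Kiefer process $K_k$. Write the samples one after another, so that the $k$-th ends at time $t_k=k(k+1)/2$. Starting from $K(s,0)=0$, set

$$K(s,t_{k-1}+t)=K(s,t_{k-1})+K_k(s,t),\qquad0\le t\le k.$$

A Kiefer process has stationary independent increments in time, so $K$ is again a standard Kiefer process.

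Fix $j$ and put $D(m)=R(A_j,m)-K(A_j,m)$. Let $q$ be the least integer with $t_q\ge n$; then $q\le2n^{1/2}$. The variables $D(t_k)-D(t_{k-1})$ are independent and centered. Doob's inequality and Lemma 4.2 give

$$\Big|\max_{k\le q}|D(t_k)|\Big|_2\ll j\Big(\sum_{k\le q}k^{6/7}\Big)^{1/2}\ll j\,n^{13/28}.$$

Inside the blocks we apply (2.1) to $R$ and $K$ separately and obtain

$$\Big|\max_{k\le q}\max_{i\le k}|D(t_{k-1}+i)-D(t_{k-1})|\Big|_4\ll\Big(\sum_{k\le q}k^2\Big)^{1/4}\ll n^{3/8}.$$

Since $3/8<13/28$, adding the two bounds completes the proof. □

We now specify the sets $A_j$. For $r=1,2,\dots$ in turn, list the $2^r$ dyadic intervals of length $2^{-r}$ and then the members of $\alpha(r)$, if partitions are prescribed. The sets of level $r$ have indices below $2^{r+2}$. For the rest of the paper we use the coupling of Proposition 4.3 for this list, and we write $\Delta_n(h)=V_n(h)-W_n(h)$.

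**Lemma 4.4.** *Let $\|h\|_2<\infty$. Let $g$ be a step kernel with $|g|\le L$ whose cells are among $A_1,\dots,A_d$. Then*

$$n^{-1}E\max_{m\le n}|\Delta_m(h)|\ll\|h-g\|_2+Ld^3n^{-1/28}.\tag{4.2}$$

*Proof.* The contribution of $h-g$ is bounded by (2.5). Abbreviate $R_i=R(A_i,m)$ and $K_i=K(A_i,m)$. By (2.2), $\Delta_m(g)$ is a linear combination, with coefficients bounded by $L$, of at most $d^2$ terms

$$R_iR_j-K_iK_j=(R_i-K_i)R_j+K_i(R_j-K_j),\qquad i,j\le d.$$

By the Cauchy–Schwarz inequality, Proposition 4.3 and (2.1), the maximum over $m\le n$ of the absolute value of each term has expectation $\ll d\,n^{13/28}n^{1/2}=d\,n^{27/28}$. □

To pass to almost sure bounds we note that, for $0<\kappa<1$,

$$E\max_{m\le n}|\Delta_m(h)|=O(n^{1-\kappa})\quad\Longrightarrow\quad\Delta_n(h)=o(n^{1-\lambda})\ \text{ a.s. for every }\lambda<\kappa.\tag{4.3}$$

Indeed, the series $\sum_k2^{-k(1-\lambda)}\max_{m\le2^k}|\Delta_m(h)|$ then has finite expectation, so its terms tend to zero almost surely.

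*Proof of Theorem 4.* Here constants may depend on $h$ and on the data in (1.5). Let $\tau(x)=(-L)\vee(x\wedge L)$ and $g=\tau\circ h_r$. The map $\tau$ is a contraction, and $|x-\tau(x)|\le L^{-\delta/2}|x|^{1+\delta/2}$. Hence

$$\|h-g\|_2\le\|h-\tau\circ h\|_2+\|h-h_r\|_2\ll L^{-\delta/2}+2^{-r\gamma}.$$

Given $n$, take $L=n^{2\theta/\delta}$ and the least $r\ge1$ with $2^r\ge n^{\theta/\gamma}$. Lemma 4.4 with $d=2^{r+2}$ gives

$$n^{-1}E\max_{m\le n}|\Delta_m(h)|\ll n^{-\theta}+n^{2\theta/\delta+3\theta/\gamma-1/28}=2n^{-\theta},$$

by the definition of $\theta$. Now (1.6) follows from (4.3). The next section shows that the same coupling satisfies (1.3) and (1.4). □

## 5. Proof of Theorems 1 and 2

Let $\|h\|_2<\infty$ and let $g$ be a dyadic step kernel. Its cells occur in our list. Letting $n\to\infty$ in (4.2) gives

$$\limsup_{n\to\infty}n^{-1}E\max_{m\le n}|\Delta_m(h)|\ll\|h-g\|_2.\tag{5.1}$$

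Next, (4.2) with $h=g$ and (4.3) show that $\Delta_n(g)=o(n)$ almost surely. By Proposition 3.1,

$$E\limsup_{n\to\infty}\frac{|\Delta_n(h)|}{n\ell_n}\le E\sup_n\frac{|V_n(h-g)|+|W_n(h-g)|}{n\ell_n}\ll\|h-g\|_2.\tag{5.2}$$

The left sides of (5.1) and (5.2) do not depend on $g$, and the dyadic step kernels are dense. Both left sides therefore vanish, which proves Theorems 1 and 2. □

*Proof of the Corollary.* Return to a general $F$, with $X_j=F^{-1}(u_j)$ as in Sect. 2. The kernel $h^\circ(x,y)=h^*(x,y)1\{x\ne y\}$ has finite norm for the uniform distribution, and its integral in either variable is zero. The $u_j$ are almost surely distinct, so the von Mises statistic of $h^\circ$ based on them equals $U_n(h)$. Apply the uniform case of Theorems 1 and 2 to $h^\circ$. □
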